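\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\He}{He}

\title{Minimax rates for the effect of unrecorded treatment events\\ in disease progression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that separate a treatment from the natural course of a disease usually rely on a record of who was treated and when. We determine what can be learned when that record is missing. Each of $N$ patients is measured at a fixed number $n$ of independent uniform times, with Gaussian noise of known variance. Natural trajectories lie in a $\beta$-H\"older ball. An unknown fraction of patients, bounded below, receives a step of common size $\mu$ at an unobserved interior time, which may depend on the trajectory in any way. One visit per patient does not identify $\mu$, and two do. For every $\beta>0$ and $n\ge3$ we find, up to constants, the minimax rates for detecting the effect, deciding its sign and estimating it. The three exponents are the largest term, the largest odd-indexed term and the second largest term of one explicit sequence. For Lipschitz trajectories they are $1/10$, $2/21$ and $2/21$. An effect bounded away from zero has rate $N^{-\beta/(2\beta+3)}$, which improves to $N^{-1/2}$ for trajectories in the span of a known finite Lipschitz basis. If effects vary freely between patients within a bounded range, their population mean has rate $\log\log N/\log N$.
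\end{abstract}

\section{Introduction}

A patient who improves between two clinic visits may have been helped by a treatment, or may have improved anyway. With only a few noisy visits, the patient's own data cannot decide between these explanations, so information must be pooled across patients.

Wang, Zhang, Deng, Huang and Kidzi\'nski \cite{wang} proposed a model for this purpose. A trajectory is a smooth natural progression plus a step of size $\mu$ at the time of surgery. They fit the model by matrix completion and prove that their algorithm converges. They leave open how to test whether surgery helps, and how to handle effects that are related to the latent course of the disease.

Their method takes the treatment times as an input. Those times are missing when a procedure is performed at another hospital, when a medication is started without the clinic's knowledge, or when a registry stores only outcomes. There is then no treated group, no control group and no date around which to compare measurements. Treatment is also given in response to the disease, so its timing cannot be assumed independent of the trajectory. It is not obvious that $\mu$ can be learned at all.

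We solve this problem in the minimax sense, for a fixed number of uniformly timed visits with Gaussian noise of known variance. There are three contributions. First, we give an explicit estimator that needs no treatment record and no model for the dependence between treatment and disease. Second, for H\"older trajectories of every smoothness $\beta$ and at least three visits, we prove matching lower bounds for detecting a common effect, deciding its sign and estimating it. The exponents change form infinitely often as $\beta\to0$, and those for sign and estimation change again at $\beta=1$ and $\beta=7$. Third, we find the rates for the finite basis model of \cite{wang} and for effects that vary between patients.

Section~\ref{sec:problem} states the problem and reviews earlier work. Section~\ref{sec:method} describes the estimator. Section~\ref{sec:rates} gives the theorems and the lemmas behind them, and Section~\ref{sec:future} lists open questions. Proofs are in Appendix~\ref{app}.

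\section{Problem statement and related work}\label{sec:problem}

Write $I_s(t)=\mathbf 1\{t\ge s\}$, so that $I_\infty=0$. For patients $i=1,\dots,N$ and visits $j=1,\dots,n$ we observe $(t_{ij},y_{ij})$, where
\begin{equation}\label{model}
y_{ij}=Z_i(t_{ij})+\epsilon_{ij},\qquad Z_i=X_i+\mu I_{S_i}.
\end{equation}
The times $t_{ij}$ are uniform on $[0,1]$ and are not sorted. The errors $\epsilon_{ij}$ are standard normal. The pairs $(X_i,S_i)$ of natural trajectory and treatment time are identically distributed and \emph{unobserved}. All times, errors and pairs are mutually independent.

Let $\|X\|_\beta$ be the H\"older norm on $[0,1]$. It is the sum of the sup norms of the derivatives up to order $m=\lceil\beta\rceil-1$ and the $(\beta-m)$-H\"older constant of $X^{(m)}$. Fix $\beta,L>0$, $a\in(0,1/2)$ and $\pi_0\in(0,1)$. The class $\cP$ consists of all $\mu\in[-1,1]$ and all joint laws of $(X,S)$ such that
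\[
\|X\|_\beta\le L,\qquad S\in[a,1-a]\cup\{\infty\},\qquad \pi:=\mathbb P(S<\infty)\ge\pi_0 .
\]
The treated fraction $\pi$ is unknown. The causal reading of $\mu$ rests on the assumption that natural progression has no jumps.

We consider estimation of $\mu$ under absolute error, and two testing problems:
\[
\text{detection: } \mu=0 \text{ against } |\mu|\ge u;\qquad\quad
\text{sign: } \mu\le-u \text{ against } \mu\ge u .
\]
The risk of a test is the sum of its two worst-case error probabilities. A testing problem has \emph{rate} $r_N$ if for every $\alpha\in(0,1)$ there are $c,C>0$ such that, for large $N$, some test has risk at most $\alpha$ when $u=Cr_N$, and every test has risk at least $1-\alpha$ when $u=cr_N$. Constants may depend on $n,\beta,L,a,\pi_0$ and on fixed moment orders, but not on $N$.

\subsection{Recorded events}

Sparse trajectories without events are usually fitted by functional principal components \cite{james} or matrix completion \cite{kidzinski}; see \cite{yan} for recent minimax theory. Wang et al.\ \cite{wang} add the term $\mu I_{S_i}$ with known $S_i$ and take $X_i$ in the span of a finite basis. When $S_i$ is known, aligning the visits at $S_i$ gives a regression discontinuity problem, whose rate is $N^{-\beta/(2\beta+1)}$ \cite{porter}.

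\subsection{Unknown event times}

Multi-path change-point models \cite{joseph} give each subject an unknown change time within a parametric likelihood. Causal inference with unknown treatment times or partly observed treatment histories is studied in \cite{basse,negi}, using additional information on the treatment process. We know of no earlier minimax rate for \eqref{model}.

The closest method is that of M\"uller and Stadtm\"uller \cite{muller}. They estimate the sum of squared jumps of one densely observed curve by regressing squared differences on the lag, and our statistic of order two is a population version of theirs. Higher powers of increments are used to detect jumps in high-frequency data \cite{ait}. The exponent $3\beta-1$ for cubed increments also appears in work on Onsager's conjecture \cite{cet}. Our lower bounds use moment matching \cite{lepski,cai} and the comparison of moment tensors familiar from multi-reference alignment \cite{bandeira,perry}. The main new step is to construct smooth random trajectories whose moment tensors imitate those of a random step as closely as is possible.

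\section{Separating treatment from natural progression}\label{sec:method}

Fix a $C^\infty$ distribution function $F$ whose density $f$ is supported in $[a,1-a]$.

One visit per patient is not enough. Let $V$ be uniform on $(0,1)$, and put $S=F^{-1}(V)$ and $X=\mu(V-\frac12-F)$ for a small $\mu>0$. Every patient declines to the level $-\mu/2$ and is then treated. At each time $t$, $Z(t)$ is uniform on $[-\mu/2,\mu/2]$. So is $-Z(t)$, whose effect is $-\mu$, and so is the constant trajectory $\mu(V-\frac12)$, whose effect is zero.

Two visits at a small distance $\tau$ carry more information. They straddle the event with probability of order $\tau$, and their increment is then close to $\mu$. Otherwise the increment is $O(\tau^{\min(\beta,1)})$. For large enough $k$, the slope at $\tau=0$ of the integrated $k$th moment of the increment is therefore $\pi\mu^k$.

\subsection{The Increment-Moment algorithm}

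Put $M=\lceil9\beta\rceil+3$ and fix three functions.
\begin{itemize}
\item A smooth $w$ supported in $[a/2,1-a/2]$ and equal to $1$ on $[3a/4,1-3a/4]$.
\item A bounded $\kappa$ supported in $[0,1]$ with $\int v^j\kappa(v)\,dv=\mathbf 1\{j=1\}$ for $0\le j<M$.
\item A smooth $\cK$ supported in $[-a/4,a/4]$ with $\int v^j\cK(v)\,dv=\mathbf 1\{j=0\}$ for $0\le j\le\lceil\beta\rceil$. Write $\cK_H(v)=H^{-1}\cK(v/H)$.
\end{itemize}
Let $\He_k$ be the Hermite polynomial for which $\E\He_k(x+\eta)=x^k$ when $\eta\sim\mathcal N(0,2)$.

\begin{algorithm}[h]
\caption{\textsc{Increment-Moment}, with order $k$ and bandwidth $h\le a/4$}\label{alg}
\begin{enumerate}
\item For each patient compute $W=w(t_1)\,h^{-2}\kappa\big((t_2-t_1)/h\big)$ and $U=W\He_k(y_2-y_1)$.
\item If $k=3$, $\beta>1$ and $n\ge3$, choose $H=2^{-J}\in[h^{2/3},2h^{2/3})$ and update
\[
U\leftarrow U-3W\He_2(y_2-y_1)\,y_3\,\{\cK_H(t_2-t_3)-\cK_H(t_1-t_3)\}.
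\]
\item Return $\hat J_k$, the average of $U$ over the patients.
\end{enumerate}
\end{algorithm}

Step 2 uses a third visit to remove the local slope of the trajectory, whose interaction with fine oscillations is the main bias of the cubic statistic. We detect an effect when $|\hat J_k|$ is large, and read its sign from $\hat J_k$ with $k$ odd. To estimate $\mu$ we eliminate $\pi$ using two consecutive orders:
\begin{equation}\label{ratio}
\hat\mu=\text{the point of }[-B,B]\text{ nearest to }\hat J_{k+1}/\hat J_k,\qquad B=(2|\hat J_k|/\pi_0)^{1/k}.
\end{equation}
If $\hat J_k=0$, we set $\hat\mu=0$.

\section{Convergence analysis}\label{sec:rates}

For $k\ge2$ define
\[
\gamma_k=k\beta-1\quad(k\ne3),\qquad
\gamma_3=\min\Big\{3\beta-1,\ \frac{8\beta-2}3,\ \frac{5\beta+1}2\Big\}.
\]
The three expressions for $\gamma_3$ apply when $\beta\le1$, $1\le\beta\le7$ and $\beta\ge7$, respectively. When $\gamma_k>0$, put
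\[
e_k=\frac{\gamma_k}{k(2\gamma_k+3)},\qquad \rho_k=N^{-e_k},\qquad h_k=N^{-1/(2\gamma_k+3)} .
\]
Otherwise put $e_k=0$. Let $e_{\max}$ be the largest $e_k$, let $e_{\rm odd}$ be the largest with $k$ odd, and let $e_{\rm sec}$ be the second largest, counting ties.

\begin{theorem}\label{thm:main}
Fix $\beta>0$ and $n\ge3$. Over the class $\cP$:
\begin{enumerate}
\item[(a)] Detection has rate $N^{-e_{\max}}$.
\item[(b)] The sign problem has rate $N^{-e_{\rm odd}}$.
\item[(c)] $\inf_{\hat\mu}\sup_{\cP}\E|\hat\mu-\mu|\asymp N^{-e_{\rm sec}}$.
\item[(d)] For fixed $u_0\in(0,1)$, $\inf_{\hat\mu}\sup_{\cP,\,|\mu|\ge u_0}\E|\hat\mu-\mu|\asymp N^{-\beta/(2\beta+3)}$.
\end{enumerate}
If $n=2$, then (a) and (d) hold for every $\beta$, and (b) and (c) hold for $\beta\le1$. If $n=2$ and $1<\beta\le3$, the exponent in (b) and (c) is the strictly smaller number $2\beta/(12\beta+9)$, with the lower bound valid up to a factor $N^{-\varepsilon}$ for every $\varepsilon>0$.
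\end{theorem}

Thus a third visit can improve the exponent, while no further fixed number of visits does. For a large effect, losing the treatment record replaces the denominator $2\beta+1$ of the regression discontinuity rate by $2\beta+3$. Table~\ref{tab} gives examples.

The next theorem covers trajectories in a finite basis, as in \cite{wang}. It needs no rank assumption.

\begin{theorem}\label{thm:basis}
Fix $n\ge3$ and known Lipschitz functions $\mathbf b=(b_1,\dots,b_K)$. In the definition of $\cP$, replace the H\"older condition by $X=\mathbf w'\mathbf b$ with $\|\mathbf w\|\le L$. Then the rates $N^{-1/4}$, $N^{-1/6}$, $N^{-1/6}$ and $N^{-1/2}$ are attained in problems (a)--(d), with constants depending on $\mathbf b$. They are optimal if the span of $\mathbf b$ contains the distribution function of a law on $[a,1-a]$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
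\toprule
Natural trajectories & Detection & Sign & Estimation & Large effect\\
\midrule
$\beta=1/2$ & $1/20$ & $1/20$ & $1/20$ & $1/8$\\
$\beta=3/4$ & $5/66$ & $5/66$ & $1/14$ & $1/6$\\
$\beta=1$ & $1/10$ & $2/21$ & $2/21$ & $1/5$\\
$\beta=2$ & $1/6$ & $14/111$ & $14/111$ & $2/7$\\
Finite basis (Theorem~\ref{thm:basis}) & $1/4$ & $1/6$ & $1/6$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Exponents $e$ of the rates $N^{-e}$, for $n\ge3$ visits.}\label{tab}
\end{table}

If effects vary freely between patients, their mean remains identified, but it has no polynomial rate.

\begin{theorem}\label{thm:het}
Fix $\beta>0$ and $n\ge2$. Enlarge $\cP$ by giving each patient an effect $\mu_i\in[-1,1]$, where the triples $(X_i,S_i,\mu_i)$ are i.i.d.\ with arbitrary dependence within a triple. The minimax mean absolute error for $\E[\mu_i\mathbf 1\{S_i<\infty\}]$ is of order $\log\log N/\log N$.
\end{theorem}

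Theorem~\ref{thm:main} rests on six lemmas. The first gives the upper bounds.

\begin{lemma}\label{lem:upper}
Let $\beta\le1$ and $k>1/\beta$, or let $\beta>1$ and $k\in\{2,3\}$. Assume $n\ge2$, and $n\ge3$ if $\beta>1$ and $k=3$. With $h=h_k$,
\[
\big\{\E(\hat J_k-\pi\mu^k)^2\big\}^{1/2}\le C\rho_k(\rho_k+|\mu|)^{k-1}.
\]
\end{lemma}

For the lower bounds, define the moments of a signed measure $\nu$ on trajectories by $\cM_k^\nu(s)=\int z(s_1)\cdots z(s_k)\,\nu(dz)$. For a function $T$ on $[0,1]^k$ put
\[
\|T\|_{(n)}=\max_{1\le j_1,\dots,j_k\le n}\|T(t_{j_1},\dots,t_{j_k})\|_{L^2([0,1]^n)}.
\]
Indices may repeat, so this seminorm sees the diagonals of $T$.

\begin{lemma}\label{lem:chi}
Let $P,P'$ be laws of uniformly bounded trajectories, and let $P'$ give mass at least $\delta$ to the zero trajectory. The corresponding laws of one patient's data satisfy
\[
\chi^2\le\frac1\delta\sum_{k\ge1}\frac{n^k}{k!}\,\|\cM_k^P-\cM_k^{P'}\|_{(n)}^2 .
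\]
\end{lemma}

We next measure how much smooth heterogeneity is needed to produce a given moment. For $\theta\in(0,1]$ put $\omega(\xi)=\theta^{-1}+|\xi|^\beta$, and define
\[
\cost(T)=\inf\Big\{\int\prod_{j=1}^k\omega(\xi_j)\,|m|(d\xi):\ T(s)=\int e^{i\xi\cdot s}m(d\xi)\text{ on }[0,1]^k\Big\},
\]
where $m$ ranges over complex measures. Both $\cost$ and $\|\cdot\|_{(n)}$ are subadditive. Neither is increased by $\Sym$, the average over permutations of the arguments.

\begin{lemma}\label{lem:mask}
Fix $b>0$, and put $\theta=N^{-b}$, $R=\lceil1/b\rceil$ and $\pi_1=(1+\pi_0)/2$. Let $\Pi,\Pi'$ be positive measures of mass at most $\pi_1$ on trajectories bounded by $3\theta$. Suppose that for each $1\le k\le R$, the difference $\cM_k^\Pi-\cM_k^{\Pi'}$ is within $\delta N^{-1/2}$, in $\|\cdot\|_{(n)}$, of a real symmetric function of cost at most $\delta$. If $\delta$ is a small enough constant, then $\Pi$ and $\Pi'$ can be completed to probability measures by adding untreated trajectories with $\|X\|_\beta\le L$, so that the laws of the full samples are within $C\delta+o(1)$ in total variation.
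\end{lemma}

When $S\sim F$, the $k$th moment of $I_S$ is $T_k(s)=F(\min_js_j)$. The next two lemmas approximate it at low cost.

\begin{lemma}\label{lem:approx}
For $k\ge2$ and $0<h\le1/4$ there is a symmetric $T_{k,h}$ with
\[
\|T_k-T_{k,h}\|_{(n)}\le Ch^{3/2},\qquad \cost(T_{k,h})\le C\{\theta^{-k}+h^{1-k\beta}+\log^k(1/h)\}.
\]
\end{lemma}

\begin{lemma}\label{lem:cubic}
Let $\beta>1$, let $h$ be small and let $\theta\ge h^{\beta/2}$. There is a symmetric $\tilde T$ with
\[
\|T_3-\tilde T\|_{(n)}\le Ch^{3/2},\qquad \cost(\tilde T)\le Ch^{-(8\beta-2)/3}.
\]
If $n=2$ and $\beta\le3$, the bound on the cost can be replaced by $C\theta^{-1}h^{-2\beta}$.
\end{lemma}

For $\beta>7$ it is cheaper to hide the step using the treated patient's own trajectory. This accounts for the last transition in $\gamma_3$.

\begin{lemma}\label{lem:confound}
Let $\beta>7$, $\theta=\rho_3^{1/2}$ and $u=c\rho_3$. For small $c$ and large $N$ there is a random pair $(X,S)$ with $S\sim F$, $\|X\|_\beta\le L$ and $\|X\|_\infty\le2\theta$ that has the following property. For each fixed odd $k$, the $k$th moment of $X+uI_S$ is within $CcN^{-1/2}$, in $\|\cdot\|_{(n)}$, of a symmetric function of cost at most $Cc$. Here $C$ does not depend on $c$.
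\end{lemma}

\section{Conclusion and future work}\label{sec:future}

An abrupt treatment effect can be learned from two visits per patient, with no treatment record and with arbitrary dependence between treatment and disease. Theorems~\ref{thm:main}--\ref{thm:het} quantify the price. It is moderate for a large common effect and severe for small or freely varying effects.

Several questions remain. Our procedures use the values of $\beta$ and of the noise variance, and adaptation to them is open. Visit times are assumed independent of the patient, which excludes follow-up visits scheduled because of the event. We have not determined the sign and estimation rates for $n=2$ and $\beta>3$, or any rates when $n$ grows with $N$. The results are theoretical, and the estimator has not been evaluated on data.

\appendix
\section{Proofs}\label{app}

Write $\jb\xi=1+|\xi|$. Let $\bar e_k$ be defined like $e_k$ but with $\gamma_k=k\beta-1$ for every $k\ge2$, and put $\bar e_1=0$. For $k\ge2$ with $k\beta>1$, we have $1/\bar e_k=2k+3/(\beta-1/k)$, which is convex in $k$. If $\beta\le1$, then $e_k=\bar e_k$, so the two largest terms can be taken at consecutive indices. If $\beta>1$, then $2\beta<\gamma_3<3\beta-1$, and for $k\ge4$
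\begin{equation}\label{order}
\frac1{e_2}=4+\frac3{\beta-1/2}<6+\frac3{\beta-1/3}=\frac1{\bar e_3}<\frac1{e_3}<6+\frac9{2\beta}<8+\frac3\beta<\frac1{e_k}.
\end{equation}
In that case $e_{\max}=e_2$ and $e_{\rm odd}=e_{\rm sec}=e_3$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
We have $\E W^2\le Ch^{-3}$. When $|t_2-t_1|\le h$,
\[
\int\{\cK_H(t_2-t)-\cK_H(t_1-t)\}^2dt\le Ch^2H^{-3}\le C .
\]
Hence $\hat J_k$ has standard deviation at most $C(Nh^3)^{-1/2}$, with or without Step 2. At $h=h_k$ we have $(Nh^3)^{-1/2}=h^{\gamma_k}=\rho_k^k$ and $h^\beta\le\rho_k$. It remains to bound the bias.

Put $\Delta_\tau z(t)=z(t+\tau)-z(t)$ and define the symmetric multilinear forms
\[
A(z_1,\dots,z_k)=h^{-2}\int\kappa(\tau/h)\int w(t)\prod_{j=1}^k\Delta_\tau z_j(t)\,dt\,d\tau .
\]
They involve only values on $\mathcal I=[a/4,1-a/4]$. Write $z^{[k]}$ for $k$ copies of $z$. After Step 1, $\E[U\mid Z]=A(Z^{[k]})$. For $S<\infty$, $\Delta_\tau I_S$ is the indicator of $[S-\tau,S)$, on which $w=1$. Thus $A(I_S)=1$, and for bounded $g$
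\begin{equation}\label{expand}
A\big((g+\mu I_S)^{[k]}\big)=\mu^k\mathbf 1\{S<\infty\}+A(g^{[k]})+\sum_{j=1}^{k-1}\binom kj\mu^{k-j}A(I_S,g^{[j]}).
\end{equation}

\emph{The case $\beta\le1$.} Since $|\Delta_\tau X|\le Lh^\beta$, the bias is at most
\begin{equation}\label{bias1}
C\Big(h^{k\beta-1}+\sum_{j=1}^{k-1}|\mu|^{k-j}h^{j\beta}\Big),
\end{equation}
which gives the claim.

\emph{Two estimates for $\beta>1$.} Suppose $g$ is $C\Lambda$-Lipschitz with $\Lambda\ge h^{\beta-1}$, and is within $Ch^\beta$ of a polynomial $p$ of degree at most $3\beta$ on $[S-h,S+h]$. For $j=1,2$, the integral $\int_{S-\tau}^S(\Delta_\tau p)^j$ is a polynomial in $\tau$ of degree less than $M$, divisible by $\tau^2$. The kernel $\kappa$ annihilates it, so
\begin{equation}\label{cross}
|A(I_S,g)|\le Ch^\beta,\qquad |A(I_S,g,g)|\le C\Lambda h^{\beta+1}.
\end{equation}

Next let $\lambda\ge1$ and let $z$ be bounded. Suppose that on $\mathcal I$ we have $|g^{(q)}|\le B\lambda^q$ for $0\le q\le M$, and $|g_1^{(q)}|\le\Lambda_1\lambda^{q-1}$ for $1\le q\le M$. Then
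\begin{equation}\label{smooth}
\begin{aligned}
|A(g,z)|&\le Ch^{-1}B\|z\|_\infty\min(1,\lambda h)^{M},\\
|A(g_1,g,z)|&\le C\Lambda_1B\|z\|_\infty\min(1,\lambda h)^{M-1}.
\end{aligned}
\end{equation}
For $\lambda h\ge1$, bound the integrand directly. For $\lambda h<1$, let $G_\tau$ be $w\Delta_\tau g$ or $w\Delta_\tau g_1\Delta_\tau g$, respectively. The inner integral in $A$ equals
\[
\int z(t)\{G_\tau(t-\tau)-G_\tau(t)\}\,dt .
\]
As a function of $\tau\in[0,h]$, this is $M$ times differentiable and is $O(\tau^2)$ at zero. Its $M$th derivative is at most $CB\|z\|_\infty\lambda^M$ in the first case, and at most $C\Lambda_1B\|z\|_\infty(h\lambda^M+\lambda^{M-1})$ in the second. The kernel $\kappa$ annihilates its Taylor polynomial of degree $M-1$, which proves \eqref{smooth}.

\emph{The case $\beta>1$ without Step 2.} On $\mathcal I$ write $X=\sum_{j\ge0}X_j$, where $X_0=\cK_1*X$ and $X_j=(\cK_{2^{-j}}-\cK_{2^{1-j}})*X$. The moment conditions on $\cK$ give $|X_j^{(q)}|\le C2^{j(q-\beta)}$. Expand $A$ multilinearly and apply \eqref{smooth} to $A(X_j,X_l)$ and $A(X_i,X_j,X_l)$ for $i\le j\le l$, with $\lambda=2^j$ and $\Lambda_1=C2^{i(1-\beta)}$. Since
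\[
\sum_{j\le l}2^{-\beta(j+l)}\min(1,2^jh)^{M-1}\le Ch^{2\beta},
\]
we get $|A(X,X)|\le Ch^{2\beta-1}$ and $|A(X,X,X)|\le Ch^{2\beta}$. By \eqref{expand} and \eqref{cross}, the biases for $k=2$ and $k=3$ are at most
\begin{equation}\label{bias2}
C(h^{2\beta-1}+|\mu|h^\beta)\qquad\text{and}\qquad C(h^{2\beta}+|\mu|h^{\beta+1}+\mu^2h^\beta).
\end{equation}
This proves the claim for $k=2$.

\emph{The case $\beta>1$ with Step 2.} Put $\bar Z=\cK_H*Z$. Then
\[
\E[U\mid Z]=A(Z,Z,Z)-3A(\bar Z,Z,Z)=A\big((Z-\bar Z)^{[3]}\big)-A(\bar Z,\bar Z,3Z-\bar Z).
\]
By \eqref{smooth} with $\lambda=1/H$, the last term is at most $CH^{-1}(h/H)^{M-1}\le Ch^{3\beta}$ in absolute value. Now $Z-\bar Z=g+\mu I_S$, where
\[
g=-\mu\,\cK_H*I_S+\sum_{j>J}X_j .
\]
This $g$ is $C\Lambda$-Lipschitz with $\Lambda=H^{\beta-1}+|\mu|/H$. It also has the polynomial approximation needed for \eqref{cross}. Indeed, $X-\cK_H*X$ has bounded H\"older norm, and the Taylor remainder of order $\lceil3\beta\rceil$ of $\cK_H*I_S$ is at most $C(h/H)^{3\beta}\le Ch^\beta$.

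To bound $A(g,g,g)$, give the first summand of $g$ the index $J$ and expand as before. The triples $i\le j\le l$ with $j>J$ contribute at most $C\Lambda h^{2\beta}$, and those with $j=J$ contribute at most $Ch^{3\beta}$. The bias is therefore at most
\[
C\{\Lambda h^{2\beta}+|\mu|\Lambda h^{\beta+1}+\mu^2h^\beta\}
\le C\big\{h^{(8\beta-2)/3}+|\mu|\big(h^{(5\beta+1)/3}+h^{(6\beta-2)/3}\big)+\mu^2h^\beta\big\}.
\]
As $\rho_3=h^{\gamma_3/3}$, the definition of $\gamma_3$ bounds this by $C(\rho_3^3+|\mu|\rho_3^2+\mu^2\rho_3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Fix the visit times, and let $p_z$ be the density of the measurements for trajectory $z$. Then $\int p_zp_{z'}/p_0=\exp\{\sum_jz(t_j)z'(t_j)\}$. With $\nu=P-P'$, expanding the exponential gives
\[
\int\frac{\{\int p_z\,\nu(dz)\}^2}{p_0}=\sum_{k\ge1}\frac1{k!}\sum_{j_1,\dots,j_k}\cM_k^\nu(t_{j_1},\dots,t_{j_k})^2 .
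\]
The density under $P'$ is at least $\delta p_0$. Now integrate over the visit times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Choose a finitely supported signed measure $\lambda$ on $[-1,1]$ with $\int v^j\,d\lambda=\mathbf 1\{j=1\}$ for $0\le j\le R$. Consider $k\le R$ functions
\[
x_j(s)=c_0\cos(\xi_js+\varphi_j)/\omega(\xi_j).
\]
For a small constant $c_0$, every sum $\sum_jv_jx_j$ with $|v_j|\le1$ has H\"older norm at most $L$ and sup norm at most $\theta$. The image of $\lambda^{\otimes k}$ under $v\mapsto\sum_jv_jx_j$ has $k$th moment $k!\Sym(x_1\otimes\dots\otimes x_k)$. Its other moments of order at most $R$ vanish, and so does its total mass.

The function $\cos(\xi\cdot s+\varphi)$ is a sum of $2^{k-1}$ products $\prod_j\cos(\xi_js_j+\varphi_j)$. We may therefore integrate this construction against the Fourier representation of each of the given symmetric functions, and sum over $k$. The result is a signed measure $\nu=\nu_+-\nu_-$ on admissible untreated trajectories. It has total mass zero and total variation at most $C\delta$, and its first $R$ moments are the given functions.

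Add $\nu_-$ to $\Pi$ and $\nu_+$ to $\Pi'$, and put the remaining mass on the zero trajectory. For small $\delta$, that mass is at least $(1-\pi_1)/2$. The moments of the two laws differ by at most $\delta N^{-1/2}$ for $k\le R$, and by at most $2(3\theta)^k$ for $k>R$. Lemma~\ref{lem:chi} gives $\chi^2\le C\delta^2/N+CN^{-2}$. The squared total variation distance between the samples is at most $(1+\chi^2)^N-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $V_1,\dots,V_k$ be i.i.d.\ with a smooth density supported in $[-1,1]$. Put
\[
T^{(h)}(s)=\E F\big(\min_j(s_j-hV_j)\big),\qquad T_{k,h}=2T^{(h)}-T^{(2h)} .
\]
Then $|T_{k,h}-T_k|\le Ch$ everywhere. Suppose the coordinates of $s$ are chosen from times $t_1,\dots,t_n$ that are more than $4h$ apart. The minimum is then attained among the coordinates equal to $\min s$. The terms linear in $h$ cancel, so $|T_{k,h}(s)-T_k(s)|\le Ch^2$. The remaining times form a set of measure $O(h)$. This proves the first bound.

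Put $g_h(x)=\mathbb P(0\le x-hV_1\le2)$. On $[0,1]^k$ we have $T^{(h)}(s)=\int f(v)\prod_jg_h(s_j-v)\,dv$, and the right side has Fourier transform $\hat f(\sum_j\xi_j)\prod_j\hat g_h(\xi_j)$. Young's inequality with $p=k/(k-1)$ gives
\[
\cost(T^{(h)})\le C\|\hat f\|_1\,\big\|(\omega|\hat g_h|)^{*k}\big\|_\infty\le C\|\omega\hat g_h\|_p^k .
\]
Since $|\hat g_h(\xi)|\le C\jb\xi^{-1}\jb{h\xi}^{-\beta-1}$, we have $\|\omega\hat g_h\|_p\le C\{\theta^{-1}+h^{1/k-\beta}+\log(1/h)\}$.
\end{proof}

Given a small constant $c$, call a function \emph{maskable} if, for large $N$, it is within $CcN^{-1/2}$ in $\|\cdot\|_{(n)}$ of a symmetric function of cost at most $Cc$, with $C$ independent of $c$. We will use the following consequence of Lemma~\ref{lem:approx}:
\begin{equation}\label{maskable}
\text{if } u=cN^{-e},\ e>0,\ e\ge\bar e_k\text{ and }u/\theta\to0,\text{ then }u^kT_k\text{ is maskable.}
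\end{equation}
For $k=1$ this holds because $\cost(F)\le C/\theta$. For $k\ge2$, take $h=N^{-1/(2k\beta+1)}$ if $k\beta>1$, so that $u^k\le c^kh^{k\beta-1}=c^k(Nh^3)^{-1/2}$. If $k\beta\le1$, take $h=1/N$.

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
We split $T_{3,h}$ into dyadic scales. Each fine piece is replaced by one that has nearly the same values on the diagonals and is built from terms that vary slowly in one coordinate.

Let $\ell_0$ be the largest number of the form $2^jh$ not exceeding $h^{7/9}$. Let $\ell$ range over $h,2h,\dots,\ell_0/2$, and put $H=H_\ell=h^{7/6}\ell^{-1/2}$. Then $\ell\le h^{7/9}\le H\le h^{2/3}$, and
\[
T_{3,h}=T_{3,\ell_0}+\sum_\ell(T_{3,\ell}-T_{3,2\ell}).
\]
Taylor's formula gives, uniformly in $s$,
\begin{equation}\label{piece}
T_{3,\ell}(s)-T_{3,2\ell}(s)=f(\min s)\,\ell D(s/\ell)+O(\ell^2),
\end{equation}
where $V=(V_1,V_2,V_3)$ and
\[
D(x)=\E\{2\min(x-V)-3\min(x-2V)+\min(x-4V)\}.
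\]

The function $D$ is smooth, bounded, symmetric and invariant under a common shift of its arguments. It vanishes if the smallest coordinate is more than $8$ below the others. If $x_3>\min(x_1,x_2)+8$, it equals $G_1(x_1-x_2)$, where $G_1$ is smooth, even, supported in $[-8,8]$ and zero at the origin. These facts follow from $2-3+1=0$ and $2-6+4=0$.

The function $d(\tau)=D(0,0,\tau)$ is likewise supported in $[-8,8]$, with $d(0)=0$. Symmetry and shift invariance give $d'(0)=\frac13\sum_j\partial_jD(0)=0$. Splitting $d$ into even and odd parts, we can therefore write
\[
d(\tau)=2G_2(\tau)-\tau G_3(\tau),
\]
where $G_2$ and $G_3$ have the four properties just listed for $G_1$.

Let $\chi_1$ be smooth, equal to $0$ on $(-\infty,10]$ and to $1$ on $[20,\infty)$. Let $\chi_2$ be smooth, equal to $1$ on $[-10,10]$ and supported in $[-20,20]$. Put
\[
r_1(x)=\ell\chi_1(x/H),\qquad r_2(x)=\ell\chi_2(x/H),\qquad r_3(x)=x\chi_2(x/H).
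\]
With $\bar s=(s_1+s_2)/2$, define
\[
B_\ell(s)=\sum_{j=1}^3G_j\Big(\frac{s_1-s_2}\ell\Big)r_j(s_3-\bar s),\qquad
D_\ell=3\Sym\{f(\bar s)B_\ell\},\qquad \tilde T=T_{3,\ell_0}+\sum_\ell D_\ell .
\]
Thus $D_\ell$ has one term for each pair of coordinates.

\emph{Error.} At $s=(t,t,t+\ell\tau)$ the equal pair contributes zero, because $G_j(0)=0$. The other two pairs together contribute $f(t+\ell\tau/2)\,\ell\,d(\tau)$. So $D_\ell$ agrees with \eqref{piece} up to $O(\ell^2)$ whenever two coordinates coincide.

For general $s$, both $D_\ell(s)$ and $D(s/\ell)$ vanish unless some pair of coordinates is within $8\ell$. Suppose there is such a pair and the diameter of $s$ exceeds $50H$. If the third coordinate lies below the pair, both vanish. If it lies above, both reduce to their $G_1$ term, and $D_\ell$ agrees with \eqref{piece} up to $O(\ell^2)$. The remaining set has volume $O(\ell H)$, and on it both $D_\ell$ and \eqref{piece} are $O(H)$. Hence
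\[
\|T_{3,h}-\tilde T\|_{(n)}\le C\sum_\ell(\ell^2+H^{3/2}\ell^{1/2})=C\sum_\ell(\ell^2+h^{7/4}\ell^{-1/4})\le Ch^{3/2}.
\]
Together with Lemma~\ref{lem:approx}, this gives the error bound.

\emph{Cost.} Replace $r_1(x)$ by $r_1(x)-r_1(x-2)$, which changes nothing on $[-1,1]$. Then $r_j(x)=\int e^{i\eta x}\hat r_j(\eta)\,d\eta$, where for every $q$
\begin{equation}\label{rhat}
|\hat r_j(\eta)|\le C_qH\jb\eta^{-1}\jb{H\eta}^{-q}.
\end{equation}
Let $\zeta,\xi,\eta$ be the frequencies of the factors $f$, $G_j(\cdot/\ell)$ and $r_j$. The frequencies of $s_1,s_2,s_3$ are then $(\zeta-\eta)/2+\xi$, $(\zeta-\eta)/2-\xi$ and $\eta$. Since $\theta^{-1}\le\ell^{-\beta}$, the weight $\omega$ at each of the first two is at most $C\ell^{-\beta}(\jb\zeta\jb{\ell\xi}\jb{H\eta})^\beta$. Integrating gives
\begin{equation}\label{costD}
\cost(D_\ell)\le C\ell^{-2\beta}H\{\theta^{-1}\log(2/H)+H^{-\beta}\}.
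\end{equation}
Here $\theta^{-1}\le H^{-3\beta/4}$, so the right side is at most $C\ell^{-2\beta}H^{1-\beta}$. This decreases geometrically in $\ell$, and its sum is at most $Ch^{-(8\beta-2)/3}$. By Lemma~\ref{lem:approx},
\begin{equation}\label{coarse}
\cost(T_{3,\ell_0})\le C(h^{-3\beta/2}+h^{-7(3\beta-1)/9}),
\end{equation}
which is of smaller order.

If $n=2$, only arguments with two equal coordinates matter. Take $H=1$, and use $h^{3/4}$ in place of $h^{7/9}$ to define $\ell_0$. The replacement error is at most $C\sum_\ell\ell^2\le Ch^{3/2}$. By \eqref{costD} and Lemma~\ref{lem:approx}, the cost is at most $C(\theta^{-1}h^{-2\beta}+h^{-3(3\beta-1)/4})$. The first term dominates when $\beta\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confound}]
Use the first construction in the preceding proof with $h=h_3$. Here $\rho_3=h^{(5\beta+1)/6}$, $\theta\ge h^{\beta/2}$ and $u^3h^{3/2}=c^3N^{-1/2}$. By \eqref{rhat}, for $v,s,s'\in[0,1]$ we can write
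\[
\partial_vB_\ell(v,s,s')=\int e^{i\eta s'}b_\ell(v,s,\eta)\,d\eta .
\]
The function $b_\ell$ vanishes unless $|v-s|\le8\ell$, and for $0\le j\le\lceil\beta\rceil$
\[
|\partial_s^jb_\ell|\le C\ell^{-1-j}\Omega_\ell(\eta),\qquad \Omega_\ell(\eta)=H\jb\eta^{-1}\jb{H\eta}^{-\beta-1}.
\]
As in \eqref{costD}, $Q_\ell:=\int\Omega_\ell\,\omega\le CH^{1-\beta}$.

Independently of $S$, draw $\ell$ with probability $p_\ell\propto1/\ell$, so that $p_\ell\asymp h/\ell$. Then draw $\eta$ with density $\Omega_\ell\,\omega/Q_\ell$, an independent uniform phase $\varphi$ and an independent fair sign $\sigma$. Put $X=\sigma(x+\psi)$, where
\[
x(s)=\frac{c_0\cos(\eta s+\varphi)}{\omega(\eta)},\qquad
\psi(s)=-\frac{u^2Q_\ell}{c_0\,p_\ell\,\Omega_\ell(\eta)}\operatorname{Re}\{e^{-i\varphi}b_\ell(S,s,\eta)\}.
\]
For a small constant $c_0$, we have $\|x\|_\beta\le L/2$ and $\|x\|_\infty\le\theta$. Since $H^{1-\beta}\ell^{-\beta}$ is largest at $\ell=h$,
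\[
\|\psi\|_\beta\le Cu^2h^{-1}H^{1-\beta}\ell^{-\beta}\le Cu^2h^{-(5\beta+1)/3}=Cc^2\le L/2 .
\]
Put $\Gamma=h^{-7(\beta-1)/9}$, so that $\sum_\ell H_\ell^{1-\beta}\le C\Gamma$. As $\psi(s)=0$ unless $|S-s|\le8\ell$,
\[
\|\psi\|_\infty\le Cu^2\Gamma/h\le\theta,\qquad \E|\psi(s)|\le Cu^2\Gamma .
\]

Averaging over $\varphi$, $\eta$ and $\ell$ gives $\E[\psi(s_2)x(s_3)\mid S]=-\frac12u^2\sum_\ell\partial_vB_\ell(S,s_2,s_3)$. We have $|B_\ell|\le CH$, and $B_\ell$ is supported where its first two arguments are within $8\ell$. Integration by parts therefore yields
\[
\E[I_S(s_1)\psi(s_2)x(s_3)]=-\frac{u^2}2\sum_\ell\int_0^{s_1}f(v)\,\partial_vB_\ell(v,s_2,s_3)\,dv
=-\frac{u^2}2\sum_\ell\{f(\bar s)B_\ell(s)+O(\ell H)\}.
\]
Because $\sum_\ell\ell H\le Ch^{14/9}$, Lemma~\ref{lem:cubic} gives
\begin{equation}\label{cancel}
\big\|u^3T_3+6u\Sym\E[I_S\otimes\psi\otimes x]-u^3T_{3,\ell_0}\big\|_{(n)}\le Cu^3h^{3/2}.
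\end{equation}
By \eqref{coarse}, $u^3\cost(T_{3,\ell_0})\to0$.

Now expand the $k$th moment of $uI_S+\sigma(x+\psi)$ for odd $k$. Only terms with an odd number of factors $uI_S$ survive. They fall into five groups.
\begin{enumerate}
\item The term $u^kT_k$ for $k\ne3$, and for $k=3$ the sum of the first two terms in \eqref{cancel}. These are maskable by \eqref{order}, \eqref{maskable} and \eqref{cancel}.
\item For $k\ge3$, the term $ku\Sym(F\otimes\E x^{\otimes(k-1)})$, where we used the independence of $x$ and $S$. Its cost is at most $Cu/\theta\to0$.
\item Terms with one factor $uI_S$ and at least two factors $\psi$. They are bounded by $Cu^5\Gamma^2/h\le Cu^3h^{(\beta+8)/9}$.
\item Terms with one factor $uI_S$, one factor $\psi$ and at least three factors $x$. They are bounded by $Cu^3\Gamma\theta^3=Cu^3h^{(5\beta+1)/4-7(\beta-1)/9}$.
\item Terms with at least three factors $uI_S$ and at least two other factors. They are bounded by $Cu^3\theta^2$.
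\end{enumerate}
For $\beta>7$, each of the last three bounds is at most $Cu^3h^{3/2}$. So the whole moment is maskable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Put $E_k=\hat J_k-\pi\mu^k$. Choose $k$ attaining $e_{\max}$ or $e_{\rm odd}$, and let $u=\Gamma\rho_k$ with $\Gamma\ge1$. If $|\mu|\ge u$, Lemma~\ref{lem:upper} and Chebyshev's inequality give
\[
\mathbb P(|E_k|\ge\pi_0|\mu|^k/2)\le C\Gamma^{-2}.
\]
If $\mu=0$, they give $\mathbb P(|\hat J_k|\ge\pi_0u^k/2)\le C\Gamma^{-2}$. So the threshold $\pi_0u^k/2$ solves (a), and the sign of $\hat J_k$ solves (b).

For $\mu\ne0$, the estimator \eqref{ratio} satisfies
\begin{equation}\label{ratiobound}
|\hat\mu-\mu|\le C\big(|E_k|\,|\mu|^{1-k}+|E_{k+1}|\,|\mu|^{-k}\big).
\end{equation}
Indeed, if $|E_k|\le\pi_0|\mu|^k/2$, then $B\ge|\mu|$ and $|\hat\mu-\mu|\le|E_{k+1}-\mu E_k|/|\hat J_k|$. Otherwise $B+|\mu|\le C|E_k|^{1/k}\le C|E_k|\,|\mu|^{1-k}$.

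For (c), let $k$ and $k+1$ carry the two largest exponents, and put $\rho=N^{-e_{\rm sec}}$. If $|\mu|\ge\rho$, then \eqref{ratiobound} and Lemma~\ref{lem:upper} bound the risk by $C\rho$. If $|\mu|<\rho$, the risk is at most $\rho+\E B\le C\rho$.

For (d), omit Step 2 and take $h=N^{-1/(2\beta+3)}$ for both orders. Choose $k\ge1+1/\beta$ if $\beta\le1$, and $k=2$ if $\beta>1$. By \eqref{bias1}, \eqref{bias2} and the variance bound, $E_k$ and $E_{k+1}$ have root mean square $O(h^\beta)$. Now apply \eqref{ratiobound}.

Only Step 2 uses a third visit. If $n=2$ and $1<\beta\le3$, then \eqref{bias2} proves Lemma~\ref{lem:upper} for $k=3$ with $\gamma_3$ replaced by $2\beta$, because $\beta+1\ge4\beta/3$. The arguments above then give the exponent $2\beta/(12\beta+9)$.

\emph{Lower bounds in (a), and in (b) and (c) for $\beta\le1$.} Let $e$ be the claimed exponent, and put $u=cN^{-e}$ and $\theta=N^{-e/2}$. With $S\sim F$, let $\Pi$ be $\pi_0$ times the law of $uI_S$, and let $\Pi'$ be $\pi'$ times the law of $\mu'I_S$. For (a), (b) and (c), respectively, take
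\[
(\pi',\mu')=(\pi_0,0),\qquad(\pi_0,-u),\qquad\big(\pi_1,\ u(\pi_0/\pi_1)^{1/k_*}\big),
\]
where $k_*$ attains $e_{\max}$. The $k$th moments differ by $(\pi_0u^k-\pi'\mu'^k)T_k$. The coefficient is at most $2u^k$ in absolute value, and it vanishes whenever $\bar e_k>e$. For (a) with $\beta>1$, there is no such $k$ by \eqref{order}.

By \eqref{maskable} and Lemma~\ref{lem:mask}, we obtain two members of $\cP$, with effects $u$ and $\mu'$, whose samples are within $Cc+o(1)$ in total variation. Taking $c$ small proves the testing bounds. Since $|u-\mu'|\asymp u$, Le Cam's two-point argument proves the estimation bound.

\emph{Lower bounds in (b) and (c) for $\beta>1$.} It suffices to treat (b), because the same two laws then prove (c). Put $u=c\rho_3$ and $\theta=\rho_3^{1/2}\ge h_3^{\beta/2}$.

If $\beta\le7$, let $\Pi,\Pi'$ be $\pi_0$ times the laws of $\pm uI_S$. Even moments agree. The third moment is maskable by Lemma~\ref{lem:cubic} with $h=h_3$. The other odd moments are maskable by \eqref{order} and \eqref{maskable}. If $\beta>7$, use instead the laws of $\pm(X+uI_S)$ from Lemma~\ref{lem:confound}. In both cases Lemma~\ref{lem:mask} applies.

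If $n=2$ and $1<\beta\le3$, take a small $\varepsilon>0$ and put $h=N^{-1/(4\beta+3)}$, $\theta=N^{-\varepsilon}$ and $u=c\theta h^{2\beta/3}$. The second part of Lemma~\ref{lem:cubic} makes $u^3T_3$ maskable. The other odd moments are again covered by \eqref{order} and \eqref{maskable}.

\emph{Lower bound in (d).} Let $g:\mathbb R\to[0,1]$ vanish outside $[0,1/2]$, be smooth on $[0,\infty)$ and equal $1$ on $[0,1/4]$. Put $g_0(v)=g(|2v-1|)$. Then $g_0$ and $g-I_0$ are smooth. Moreover $g$ and $g_0$ have the same distribution under Lebesgue measure on $[0,1]$.

Put $h=N^{-1/(2\beta+3)}$ and $\delta=ch^\beta$. Give mass $1-\pi_0$ to the zero trajectory. Give the remaining mass, with $S\sim F$, to
\[
u_0I_S+\delta g_0\big((\cdot-S)/h\big)\qquad\text{or to}\qquad u_0I_S+\delta g\big((\cdot-S)/h\big).
\]
For small $c$ both laws belong to $\cP$, with effects $u_0$ and $u_0+\delta$.

The two trajectories agree at all visits unless $S\in[t_j-h,t_j]$ for some $j$. So their $k$th moments differ by at most $C^k\delta h$. Suppose the visits are more than $h$ apart. On $\{S\in[t_j-h,t_j]\}$ the values at the other visits are fixed, and this event contributes
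\[
h\int_0^1f(t_j-hv)\big\{\Phi_j(u_0+\delta g(v))-\Phi_j(u_0+\delta g_0(v))\big\}\,dv
\]
for a monomial $\Phi_j$ of degree at most $k$, with coefficient in $[0,1]$. The integral vanishes when $f(t_j-hv)$ is replaced by $f(t_j)$. The moment difference is therefore at most $C^k\delta h^2$ for such visits. The other visit times have measure $O(h)$, so Lemma~\ref{lem:chi} gives $\chi^2\le C\delta^2h^3=Cc^2/N$. The two-point argument completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Let $\mathcal V$ consist of the $\Phi\in C_c^\infty(0,1)$ with $\int\Phi\,db_j=0$ for all $j$, and set $\Phi(\infty)=0$. For $\Phi\in\mathcal V$, integration by parts gives $\E[-\Phi'(t_j)y_j\mid X,S]=\mu\Phi(S)$.

Fix $s\in[a,1-a]$. The point mass at $s$ is not a linear combination of finitely many atomless measures. Hence some $\Phi\in\mathcal V$ has $\Phi(s)\ne0$. For the same reason, some $\Psi\in\mathcal V$ has $\Phi\Psi\in\mathcal V$ and $\Psi(s)\ne0$. By compactness and scaling, there are finitely many such pairs for which the products $\Xi_l=\Phi_l\Psi_l$ satisfy $\sum_l\Xi_l^2\ge1$ on $[a,1-a]$. The statistics
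\[
\sum_l\Xi_l'(t_1)\Xi_l'(t_2)\,y_1y_2\qquad\text{and}\qquad-\sum_l\Phi_l'(t_1)\Psi_l'(t_2)\Xi_l'(t_3)\,y_1y_2y_3
\]
have bounded variances. Their means are $\tilde\pi\mu^2$ and $\tilde\pi\mu^3$, where $\tilde\pi=\E\sum_l\Xi_l(S)^2\in[\pi_0,C]$. Their sample averages thus have error $O(N^{-1/2})$. The upper bound arguments for Theorem~\ref{thm:main} now apply with $\tilde\pi$ in place of $\pi$ and $\rho_k=N^{-1/(2k)}$.

For the lower bounds, let $S$ have a distribution function $F_0$ in the span of $\mathbf b$. Give mass $1-\pi_0$ to the zero trajectory and the rest to $\mu(I_S-F_0)$. The first moment is zero and the second is even in $\mu$. By Lemma~\ref{lem:chi}, $\chi^2\le Cu^4$ between $\mu=u$ and $\mu=0$, and $\chi^2\le Cu^6$ between $\mu=u$ and $\mu=-u$. This gives (a)--(c). For (d), compare $u_0I_S$ with $(u_0+\delta)I_S$, for which $\chi^2\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
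\emph{Upper bound.} Put $\beta'=\min(\beta,1)$ and $k_0=\lceil2/\beta'\rceil$. For odd $m$, the polynomial $q(x)=\sin(m\arcsin x)/(mx)$ satisfies $q(0)=1$, and on $[-1,1]$ it satisfies $|q|\le1$ and $|xq(x)|\le1/m$. Hence
\[
p(x)=x\{1-q(x)\}^{k_0}=\sum_kp_kx^k
\]
is within $C/m$ of $x$ on $[-1,1]$ and is divisible by $x^{k_0}$. It is bounded on $[-1,1]$ and has degree at most $k_0m$, so $|p_k|\le C^m$.

Average $U=W\sum_kp_k\He_k(y_2-y_1)$ over the patients, with $h=N^{-1/4}$. If two visits within distance $h$ do not straddle the event, then $|p(\Delta_\tau Z)|\le C^mh^2$. If they do, then $|p(\Delta_\tau Z)-p(\mu_i)|\le C^mh^{\beta'}$. The bias is therefore at most $C/m+C^mh^{\beta'}$. Also $\E U^2\le m^{Cm}h^{-3}$ for large $m$. Taking $m$ close to $c\log N/\log\log N$, with $c$ small, gives risk $O(1/m)$.

\emph{Lower bound.} Bernstein's inequality states that $|p'(0)|\le m\sup_{[-1,1]}|p|$ for polynomials of degree at most $m$. By the Hahn--Banach theorem, there is a signed measure $\lambda$ on $[-1,1]$ with total variation at most $m$ and $\int v^j\,d\lambda=\mathbf 1\{j=1\}$ for $0\le j\le m$. Choose $c_0\in(0,1]$ with $\|c_0F\|_\beta\le L$. With $S\sim F$, put
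\[
\nu=\frac{c_0}{4m}\int\big\{\mathrm{Law}(vI_S)-c_0^{-1}\delta_{c_0vF}\big\}\,\lambda(dv).
\]
This measure has total mass zero and total variation at most $1/2$, and its moments of orders $1,\dots,m$ vanish.

Complete $\nu_+$ and $\nu_-$ to probability measures using the zero trajectory. Count every patient without a jump as treated with effect zero, so that both laws are admissible. Their mean effects differ by $c_0/(4m)$. By Lemma~\ref{lem:chi}, $\chi^2\le C\sum_{k>m}n^k/k!$, which is at most $N^{-2}$ when $m=\lceil C'\log N/\log\log N\rceil$ with $C'$ large. The two-point argument gives the claim.
\end{proof}

\end{document}
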